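# Collapsibility of graphical models for finite records of Gaussian time series: a smoothness threshold at one quarter

Claude

*Autonomous unpublished manuscript*

## SUMMARY

If $S$ separates $A$ from $B$ in the partial correlation graph of a stationary time series, discarding $B$ leaves the partial spectral coherencies within $A$ unchanged. We ask whether it also preserves the information in a record of length $n$. Consider Gaussian series of fixed dimension with uniformly regular spectral matrices in a Hölder ball of order $s$, and fix the conditional law of the discarded components. We prove that the retained record is asymptotically sufficient, uniformly over this class, if and only if $s>1/4$. Above the threshold we find the exact worst-case order of Le Cam's insufficiency. At and below it, information can be lost even when the covariances are absolutely summable. Without assuming normality, we also give a sharp bound for the effect of discarding $B$ on the partial correlation structure of a finite record.

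*Some key words:* Asymptotic sufficiency; Collapsibility; Hankel operator; Model selection; Multivariate time series; Partial spectral coherency.

## 1 Introduction

A graphical model often allows a question about a few variables to be answered from a small part of the data. For independent observations this has two aspects: certain parameters are unchanged by marginalisation, and the likelihood factorises, so that the discarded data carry no further information about them. Asmussen & Edwards (1983) and Frydenberg (1990) characterise the graphs for which this happens. Heng et al. (2025) give a recent description in terms of minimal separators.

Partial correlation graphs for time series are due to Brillinger (1996) and Dahlhaus (2000). Fried & Didelez (2003) establish the first aspect of collapsibility for these graphs. Their Proposition 4a) states that, when $S$ separates $A$ from the remaining components $B$, the partial spectral coherencies within $A$ agree in the whole process and in the subprocess $A\cup S$. They infer that no information is lost by estimating these coherencies from the subprocess. Later work treats latent variables (Fried & Didelez, 2005), nonstationary series (Basu & Subba Rao, 2023) and continuous time (Fasen-Hartmann & Schenk, 2025).

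The second aspect does not follow from the first. Separation refers to the entire past and future of $S$, of which only a finite stretch is observed. The Whittle likelihood, used for graphical models by Bach & Jordan (2004) and Tank et al. (2015), factorises at each frequency, but the exact likelihood need not factorise even for a first-order autoregression. The closest general tools require smoothness above $1/2$. Golubev et al. (2010) prove asymptotic equivalence between a univariate Gaussian series and an independent-frequency model in that range. The determinant theorem of Widom (1976) bounds the expected error of the factorisation, and it covers a Hölder class of order $s$ only if $s>1/2$.

In this paper we strengthen the conclusion of Fried & Didelez from equality of parameters to asymptotic sufficiency, and determine when the stronger conclusion is true. For Gaussian series of fixed dimension with uniformly regular spectra, and a given conditional law of the discarded components, the threshold is $s=1/4$. Above it, any procedure based on all components can be imitated from the subprocess with an error tending to zero, and we obtain the optimal worst-case rate at which the discarded record can be simulated. Below it, there are pairs of processes, differing in the presence of an edge within $A$, that the full record distinguishes consistently and the subprocess record cannot distinguish at all. We know of no earlier threshold or rate for this problem.

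Section 2 sets up the models. Section 3 contains the results on decomposition and sufficiency, the main one being Proposition 2. Section 4 draws the consequences for model selection, and Section 5 lists what remains open.

## 2 Graphical Models for Finite Records

### 2.1 Partial Correlation Graphs

Let $X_V=\{X_V(t),t\in\mathbb Z\}$ be a real stationary series with mean zero and $k=|V|$ components. We write matrix functions of the frequency as $u(\lambda)\sim\sum_j u_je^{-ij\lambda}$, with real coefficients $u_j$. The spectral matrix $f$ is normalised so that $f_j=\operatorname{cov}\{X_V(t+j),X_V(t)\}$. It is assumed to be continuous and regular, that is, positive definite, at all frequencies.

The *partial spectral coherency* of two components is
$$R_{ab\cdot V\setminus\{a,b\}}=-\frac{(f^{-1})_{ab}}{\{(f^{-1})_{aa}(f^{-1})_{bb}\}^{1/2}},$$
and the *partial correlation graph* joins $a$ and $b$ unless this function vanishes identically (Dahlhaus, 2000).

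Let $(A,B,S)$ be a partition of $V$ and put $W=A\cup S$. We parametrise $f$ by
$$\varphi=f_{WW},\qquad h=f_{BW}\varphi^{-1},\qquad \psi=f_{BB}-h\varphi h^* .$$
Then
$$X_B(t)=\sum_j h_jX_W(t-j)+\varepsilon(t),\tag{1}$$
where $\varepsilon$ has spectral matrix $\psi$ and is uncorrelated with $X_W$ at all lags. Moreover,
$$f^{-1}=\begin{pmatrix}\varphi^{-1}+h^*\psi^{-1}h&-h^*\psi^{-1}\\-\psi^{-1}h&\psi^{-1}\end{pmatrix}.\tag{2}$$

Thus $S$ separates $A$ from $B$, written $A\perp\!\!\!\perp B\mid S$, exactly when the columns of $h$ indexed by $A$ vanish. We assume this throughout. By (2), the rows of $\varphi^{-1}$ and $(f^{-1})_{WW}$ indexed by $A$ then coincide, which gives Proposition 4a) of Fried & Didelez (2003). The coherencies within $A$, and all edges meeting $A$, are therefore determined by $\varphi$. We regard $\nu=(h,\psi)$ as a nuisance parameter.

We do not use part b) of their proposition, on partial cross-spectra between $A$ and $S$, because it fails as stated. Let $X_c,U_a,U_b$ be independent standard Gaussian white noises, and put $X_a=X_c+U_a$ and $X_b=X_c+U_b$. The covariance of $X_a(t)$ and $X_c(t)$ is $1$, but it becomes $1/2$ after adjusting for $X_b$.

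### 2.2 Smoothness Classes

Write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $|\cdot|$ for the Euclidean norm, and $\|u\|_\infty=\sup_\lambda\|u(\lambda)\|$. Let $e_m(u)$ be the distance in $\|\cdot\|_\infty$ from $u$ to the trigonometric polynomials of degree less than $m$, with $e_0(u)=\|u\|_\infty$.

Fix $s>0$ and $M>1$. We call $u$ *smooth of order $s$* if
$$e_m(u)\le M(m+1)^{-s}\qquad(m\ge0).$$
For non-integer $s$ this describes a Hölder ball of order $s$, up to the choice of radius, by the theorems of Jackson and Bernstein (Zygmund, 2002, Ch. III).

Let $\Phi_s$ be the set of spectral matrices $\varphi$ that are smooth of order $s$ and have eigenvalues in $[1/M,M]$. Let $\mathcal N_s$ be the set of pairs $\nu=(h,\psi)$ in which $\psi$ has these same two properties, and $h$ is smooth of order $s$ with zero columns on $A$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k,s,M$, and $n$ is sufficiently large.

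For lower bounds we take $A,B,S$ non-empty and fix $a\in A$, $b\in B$, $c\in S$. A single nuisance parameter $\nu^\circ$ serves for all $n$. It has $\psi=I$, and the only non-zero entry of $h$ is
$$h_{bc}(\lambda)=h^\circ(\lambda)=\kappa\sum_{l\ge0}2^{-ls}\exp(-i2^l\lambda).\tag{3}$$
Here $\kappa>0$ is a small constant depending on $s$ and $M$. Summing the geometric tail shows that $\nu^\circ\in\mathcal N_s$. The coefficients $h^\circ_j$ are absolutely summable for every $s>0$.

### 2.3 Loss of Information

The retained and discarded records are
$$Y=\{X_W(t):1\le t\le n\},\qquad Z=\{X_B(t):1\le t\le n\}.$$
For Gaussian $X_V$, let $\mathbb P_{\varphi,\nu}$ be the law of $(Y,Z)$ and $\mathbb P_\varphi$ that of $Y$. Let TV denote total variation distance, with values in $[0,1]$. Following Le Cam (1964, 1974), the *deficiency* and the *insufficiency* of $Y$ are
$$\delta_n(\nu)=\inf_{K'}\sup_{\varphi\in\Phi_s}\mathrm{TV}(\mathbb P_{\varphi,\nu},\mathbb P_\varphi K'),\qquad
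\eta_n(\nu)=\inf_K\sup_{\varphi\in\Phi_s}\mathrm{TV}(\mathbb P_{\varphi,\nu},\mathbb P_\varphi\otimes K).$$
The Markov kernel $K'$ produces a complete record from $Y$, whereas $K$ keeps $Y$ and simulates only $Z$. Neither may depend on $\varphi$. Clearly $\delta_n\le\eta_n$. We call $Y$ *asymptotically sufficient* if $\delta_n\to0$.

For independent observations both quantities would be zero. To see what changes for time series, take the Gaussian VAR(1)-process with $X_c,U_a,U_b$ as above and
$$X_a(t)=\beta X_c(t-1)+U_a(t),\qquad X_b(t)=X_c(t-1)+U_b(t).\tag{4}$$
Here $c$ separates $a$ from $b$. But $X_c(0)$ is unobserved, and $E\{X_b(1)\mid Y\}=\beta X_a(1)/(1+\beta^2)$. Hence $Y$ is not sufficient for $\beta$ for any $n$.

## 3 Decomposition and Sufficiency

Let $L(u)$ be the operator on square-summable sequences whose $(t,t')$ block is $u_{t-t'}$, so that $\|L(u)\|=\|u\|_\infty$. Let $P$ be the projection onto the times $1,\dots,n$, and put
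$$Q=I-P,\qquad T(u)=PL(u)P,\qquad H(u)=PL(u)Q .$$
We treat $T(u)$ as a finite matrix. The covariance matrix of $Y$ is $T(\varphi)$, and (1) becomes
$$Z=T(h)Y+H(h)X_W+P\varepsilon,\tag{5}$$
with convergence in mean square.

Denote the singular values of an operator, in decreasing order, by $\sigma_j$. The first lemma is a standard estimate for Hankel operators; see Peller (2003) for the general theory.

**LEMMA 1.** Let $u,v$ be continuous matrix functions with at most $k$ rows. Then $\sigma_{2km+1}\{H(u)\}\le e_m(u)$ for $m\ge0$. If $F,F'$ have finite rank and $N$ is bounded, then
$$\|FNF'\|_2^2\le2\|N\|^2\sum_j\sigma_j(F)^2\sigma_j(F')^2 .\tag{6}$$
In particular,
$$\|H(u)H(v)^*\|_2^2\le4k\sum_{m=0}^{n-1}e_m(u)^2e_m(v)^2 .\tag{7}$$

*Proof.* If $p$ has degree less than $m$, the non-zero rows of $H(p)$ belong to the first and last $m$ times. So $H(p)$ has rank at most $2km$, while $\|H(u)-H(p)\|\le\|u-p\|_\infty$. This proves the first claim. Inequality (6) follows from $\sigma_{2j}(FNF')\le\sigma_{2j-1}(FNF')\le\|N\|\sigma_j(F)\sigma_j(F')$. Grouping the singular values in blocks of $2k$ gives (7). □

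We begin with the second-order structure. Let $\Omega_V$ and $\Omega_W$ be the blocks belonging to $Y_A$ in the inverse covariance matrices of $(Y,Z)$ and of $Y$. They determine the partial correlations within $Y_A$, given the rest of the respective record. Their counterparts for the infinite record are equal, by (2). Put
$$D_n=\tfrac12\log(\det\Omega_V/\det\Omega_W).$$
For Gaussian series, $D_n$ is the Kullback–Leibler divergence of the exact density from the decomposed density $p(y_A,y_S)p(y_S,z)/p(y_S)$.

**PROPOSITION 1 (decomposition).** Let $f$ be continuous and regular, with $A\perp\!\!\!\perp B\mid S$. Normality is not assumed.

a) The matrix $\Omega_V-\Omega_W$ is non-negative definite, and
$$\operatorname{tr}(\Omega_V-\Omega_W)\asymp D_n\lesssim\sum_{m=0}^{n-1}e_m(\varphi)^2e_m(h)^2=o(n),$$
with constants depending only on $k$ and on upper and lower bounds for the eigenvalues of $f$.

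b) If $A,B,S$ are non-empty, the supremum of $D_n$ over $\Phi_s\times\mathcal N_s$ has exact order $n^{1-4s}$ for $s<1/4$, order $\log n$ for $s=1/4$, and order $1$ for $s>1/4$.

*Proof.* a) Let $\Sigma$ be the partial covariance matrix of $(Y_A,Z)$ given $Y_S$, with blocks $\Sigma_{11},\Sigma_{12},\Sigma_{22}$ and canonical correlations $\rho_j$. Its eigenvalues obey the same bounds as those of $f$, so $1-\rho_j^2$ is bounded away from zero. We have
$$\Omega_W=\Sigma_{11}^{-1},\qquad \Omega_V=(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})^{-1}.$$
Hence the non-zero eigenvalues of $\Sigma_{11}^{1/2}(\Omega_V-\Omega_W)\Sigma_{11}^{1/2}$ are the non-zero values $\rho_j^2/(1-\rho_j^2)$, and $D_n=-\frac12\sum\log(1-\rho_j^2)$. Both the trace and $D_n$ are therefore of order $\sum\rho_j^2\asymp\|\Sigma_{21}\|_2^2$.

Write the residual of $Y_A$ after regression on $Y_S$ as $N^*Y$, where $\|N\|\lesssim1$. In (5), $T(h)Y$ is a linear function of $Y_S$, and $\varepsilon$ is uncorrelated with $Y$. Thus $\Sigma_{21}=H(h)H(\varphi)^*N$, and (7) gives the bound. It is $o(n)$ because $e_m(\varphi)\to0$.

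b) On $\Phi_s\times\mathcal N_s$ the eigenvalues of $f$ are bounded above and below in terms of $M$. So a) gives $D_n\lesssim\sum_{j\le n}j^{-4s}$.

For the converse take $\nu^\circ$, and let $\varphi$ be the identity except that $\varphi_{ac}=\overline{\varphi_{ca}}=h^\circ$. The $(b,a)$ block of $\Sigma_{21}$ is then $H(h^\circ)H(h^\circ)^*$. Its $t$th diagonal entry is $\sum_{j\ge t}(h_j^\circ)^2\gtrsim t^{-2s}$, whence $D_n\gtrsim\sum_{t\le n}t^{-4s}$. □

In example (4) with $\beta=1$ we have $D_n=\frac12\log(4/3)$ for all $n$. Thus the error of the factorisation need not vanish, however smooth the spectrum, and sufficiency cannot be proved by ignoring it. The error has to be learned from $Y$.

For $s>1/4$ define
$$r_n=\begin{cases}n^{-(4s-1)/(4s+2)},&1/4<s<1/2,\\ n^{-1/4}(\log n)^{1/2},&s=1/2,\\ n^{-s/(2s+1)},&s>1/2.\end{cases}$$

**PROPOSITION 2 (sufficiency).** Let $X_V$ be Gaussian, and fix $k$, $s$ and $M$. In b) and c) let $A,B,S$ be non-empty.

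a) If $s>1/4$, then $\delta_n(\nu)\le\eta_n(\nu)\lesssim r_n$, uniformly over $\nu\in\mathcal N_s$.

b) If $s>1/4$, then $\eta_n(\nu^\circ)\gtrsim r_n$.

c) If $s\le1/4$, then $\liminf_n\delta_n(\nu^\circ)>0$. More precisely, there are trigonometric polynomials $\varphi^{(0)},\varphi^{(1)}\in\Phi_s$, depending on $n$, with the following properties.

- The law of $Y$ is the same under both.
- At $\nu^\circ$, the total variation distance between the laws of $(Y,Z)$ stays away from zero, and it tends to one if $s<1/4$.
- If $A$ contains a second vertex $\tilde a$, then $R_{a\tilde a\cdot V\setminus\{a,\tilde a\}}$ vanishes identically under $\varphi^{(0)}$ and nowhere under $\varphi^{(1)}$.

Consequently, for non-empty $A,B,S$, we have $\sup_{\nu\in\mathcal N_s}\delta_n(\nu)\to0$ if and only if $s>1/4$.

The processes in c) have absolutely summable covariances and regular spectra, so they satisfy the assumptions of Fried & Didelez (2003).

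The proof uses two standard facts. First, for normal laws whose covariance matrices have eigenvalues bounded above and below,
$$\min(1,|\mu-\mu'|)\lesssim\mathrm{TV}\{N(\mu,C),N(\mu',C')\}\lesssim|\mu-\mu'|+\|C-C'\|_2,\tag{8}$$
with constants independent of the dimension. The lower bound follows by considering the half-space through $\mu'$ with normal $\mu-\mu'$. The upper bound follows from Pinsker's inequality, since the two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}\{(C-C')C'^{-1}(C-C')C^{-1}\}+\tfrac12(\mu-\mu')^*(C^{-1}+C'^{-1})(\mu-\mu').$$

Secondly, for fixed $q\ge1$, a trigonometric polynomial $p$ of degree at most $d$, with $d\ge1$, satisfies
$$\|p\|_\infty^q\le C_q\,d\int_{-\pi}^{\pi}\|p(\lambda)\|^q\,d\lambda .\tag{9}$$
Indeed, Bernstein's inequality $\|p'\|_\infty\le d\|p\|_\infty$ shows that $\|p(\lambda)\|\ge\|p\|_\infty/2$ on an interval of length $1/d$.

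We also need to know how the conditional law of $Z$ varies with the spectral matrix of $X_W$. Call a continuous spectral matrix $u$ on $W$ *admissible* if its eigenvalues lie in $[1/(2M),2M]$. For fixed $\nu\in\mathcal N_s$, let $K_u(\cdot\mid y)$ be the conditional law of $Z$ given $Y=y$ under $(u,\nu)$. Put
$$\Pi_u=H(u)^*T(u)^{-1},\qquad F_u=H(h)(Q-\Pi_uP).$$
Then $\|\Pi_u\|\lesssim1$, and Lemma 1 gives $\sigma_j(F_u)\lesssim j^{-s}$.

**LEMMA 2.** Let $u,v$ be admissible, and put $\Delta=H(h)(\Pi_v-\Pi_u)$. Then
$$\Delta=F_uL(v-u)PT(v)^{-1},\tag{10}$$
$$\mathrm{TV}\{K_u(\cdot\mid y),K_v(\cdot\mid y)\}\lesssim|\Delta y|+\|\Delta\|_2+\|F_uL(v-u)F_u^*\|_2 .\tag{11}$$

*Proof.* The definition of $\Pi_u$ gives $F_uL(u)P=0$. So, under $u$, the vector $F_uX_W$ is independent of $Y$. By (5), $K_u(\cdot\mid y)$ is normal with mean and covariance
$$T(h)y+H(h)\Pi_uy,\qquad C_u=T(\psi)+F_uL(u)F_u^* .\tag{12}$$
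The eigenvalues of $C_u$ are bounded above and below.

Now $F_u=F_v+\Delta P$ and $F_vL(v)P=0$. Hence $F_uL(v)P=\Delta T(v)$, which gives (10). The same two relations yield
$$C_v-C_u=F_uL(v-u)F_u^*-\Delta T(v)\Delta^* .$$
Since $\|\Delta\|\lesssim1$, (11) follows from (8). □

In the proofs of a) and b) we put
$$m=\lceil n^{1/(2s+1)}\rceil,\qquad w=\Big(\sum_{j=1}^mj^{-2s}\Big)^{1/2}.$$
Then
$$m/n\asymp m^{-2s},\qquad r_n\asymp m^{-s}w\gtrsim\max(m^{-s},\,m^{1/2-2s},\,n^{-1/2}).\tag{13}$$
An operator of rank $O(m)$ with $\sigma_j\lesssim j^{-s}$ has Hilbert–Schmidt norm $O(w)$. We fix $q\ge2$ so large that $sq\ge1+s$ and $1/q<2s^2$.

*Proof of Proposition 2a).* We simulate $Z$ from an estimated conditional law, a device used by Le Cam (1974) for additional independent observations. The estimate is computed from the middle of the record, and it affects the simulation mainly through the two ends.

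*Step 1: the kernel.* Let $J=\{t:n/3<t\le2n/3\}$. For $|j|<2m$, let $\hat\Gamma(j)$ be the average of $X_W(t+j)X_W(t)^*$ over the $t$ with $t,t+j\in J$. Define
$$\hat\varphi(\lambda)=\sum_{|j|<2m}\min(1,\,2-|j|/m)\,\hat\Gamma(j)e^{-ij\lambda},\qquad\bar\varphi=E\hat\varphi,\qquad\zeta=\hat\varphi-\bar\varphi .$$
The function $\bar\varphi$ is the de la Vallée Poussin mean of $\varphi$. Its kernel has $L^1$-norm at most $3$ and reproduces polynomials of degree at most $m$. Hence $\|\varphi-\bar\varphi\|_\infty\le4e_m(\varphi)\lesssim m^{-s}$.

Each entry of $\zeta(\lambda)$ is a centred Gaussian quadratic form with $O(mn)$ coefficients of size $O(1/n)$. Since $\|T(\varphi)\|\le M$, its variance is $O(m/n)$. The $L^q$- and $L^2$-norms of such forms are equivalent, with constants depending only on $q$ (Janson, 1997, Ch. 5). Together with (9), this gives
$$\sup_\lambda E\|\zeta(\lambda)\|^2\lesssim m^{-2s},\qquad E\|\zeta\|_\infty^q\lesssim m^{1-sq}.\tag{14}$$
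For a non-random operator $N$ of finite rank, Parseval's identity applied to each row now gives
$$E\|NL(\zeta)\|_2^2\lesssim m^{-2s}\|N\|_2^2 .\tag{15}$$

Let $\mathcal G$ be the event that $\hat\varphi$ is admissible. We take $K=K_{\hat\varphi}$ on $\mathcal G$ and $K=K_I$ otherwise. For large $n$ we have $\|\varphi-\bar\varphi\|_\infty\le1/(4M)$. Then $\bar\varphi$ is admissible, and by (14),
$$\operatorname{pr}(\mathcal G^c)\le\operatorname{pr}\{\|\zeta\|_\infty>1/(4M)\}\lesssim m^{-s}\lesssim r_n.$$
Also
$$\mathrm{TV}(\mathbb P_{\varphi,\nu},\mathbb P_\varphi\otimes K)=E\,\mathrm{TV}\{K_\varphi(\cdot\mid Y),K(\cdot\mid Y)\}.\tag{16}$$
It therefore suffices to bound the expectation of the right side of (11) by $O(r_n)$ for $u=\bar\varphi$, first with $v=\varphi$ and then, on $\mathcal G$, with $v=\hat\varphi$. Write $F=F_{\bar\varphi}$.

*Step 2: the bias, $v=\varphi$.* Since $s>1/4$, inequality (6) gives
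$$\|FL(\varphi-\bar\varphi)F^*\|_2\lesssim m^{-s}\Big(\sum_jj^{-4s}\Big)^{1/2}\lesssim r_n .$$
By (10),
$$\Delta T(\varphi)=H(h)H(\varphi-\bar\varphi)^*-H(h)\Pi_{\bar\varphi}T(\varphi-\bar\varphi).$$
The operator $\Pi_{\bar\varphi}$ has rank $O(m)$, so the second term has Hilbert–Schmidt norm $O(wm^{-s})$.

For the first term, $e_j(\varphi-\bar\varphi)\lesssim m^{-s}$ for every $j$, and $e_j(\varphi-\bar\varphi)=e_j(\varphi)$ for $j\ge2m$. By (7), its squared Hilbert–Schmidt norm is $O(m^{-2s}w^2+m^{1-4s})$. Thus $\|\Delta\|_2\lesssim r_n$. As $\Delta$ is not random, also $E|\Delta Y|\lesssim r_n$.

*Step 3: the matrix terms for $v=\hat\varphi$.* Set $\Delta=0$ outside $\mathcal G$. Let $P^+$ project onto the times $1-2m,\dots,n+2m$. Since $\zeta$ has degree less than $2m$, we have $L(\zeta)P=P^+L(\zeta)P$. The non-random operator
$$FP^+=H(h)(QP^+-\Pi_{\bar\varphi}P)$$
has rank $O(m)$ and hence Hilbert–Schmidt norm $O(w)$. From (10) and (15),
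$$E\|\Delta\|_2^2\lesssim r_n^2,\qquad\|\Delta\|\lesssim\|\zeta\|_\infty .\tag{17}$$

Split the singular value decomposition of $F$ after $m$ terms, say $F=F_1+F_2$, so that $\|F_1\|_2\lesssim w$. On $\mathcal G$ we have $\|\zeta\|_\infty\lesssim1$. Applying (6) to $F_2L(\zeta)F_2^*$ gives
$$\|FL(\zeta)F^*\|_2\lesssim\|F_1L(\zeta)\|_2+\Big(\sum_{j>m}j^{-4s}\Big)^{1/2}.$$
By (15) and (13), the right side has expectation $O(r_n)$.

*Step 4: the term $|\Delta Y|$ for $v=\hat\varphi$.* Here $\Delta$ and $Y$ are dependent. For any admissible polynomial $p$ of degree less than $2m$,
$$T(p)^{-1}=\frac1{2M}\sum_{l\ge0}\Big\{I-\frac{T(p)}{2M}\Big\}^l,\qquad\Big\|I-\frac{T(p)}{2M}\Big\|\le1-\frac1{4M^2}.$$
Truncating after $O(\log n)$ terms approximates $T(p)^{-1}$, to within $1/n$ in operator norm, by a matrix of bandwidth $O(m\log n)$. Furthermore, $H(p)^*$ acts only on the first and last $2m$ times.

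There is thus a non-random set $\mathcal E$, consisting of the first and last $O(m\log n)$ times, such that $\|\Pi_p(I-P_{\mathcal E})\|\lesssim1/n$ for all such $p$. Here $P_{\mathcal E}$ projects onto $\mathcal E$. Taking $p=\bar\varphi$ and $p=\hat\varphi$ gives
$$E|\Delta(I-P_{\mathcal E})Y|\lesssim n^{-1}E|Y|\lesssim n^{-1/2}\lesssim r_n .$$

For large $n$ the sets $\mathcal E$ and $J$ are at least $n/4$ apart. The cross-covariance matrix of $P_{\mathcal E}Y$ and the middle record $Y_J$ therefore has norm at most $e_{\lfloor n/4\rfloor}(\varphi)\lesssim n^{-s}$. Its rank is $O(m\log n)$. Write $P_{\mathcal E}Y=Y'+Y''$ with $Y'=E(P_{\mathcal E}Y\mid Y_J)$. Then
$$E|Y'|^2\lesssim n^{-2s}m\log n .$$

The vector $Y''$ has a covariance matrix of bounded norm and is independent of $Y_J$, hence of $\Delta$. By (17), $E|\Delta Y''|^2\lesssim r_n^2$. Finally, (14), (17) and the Cauchy–Schwarz inequality give
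$$E|\Delta Y'|\lesssim m^{1/q-s}\,n^{-s}(m\log n)^{1/2}\asymp m^{1/2-2s}\cdot m^{1/q-2s^2}(\log n)^{1/2}\lesssim r_n,$$
by the choice of $q$. All bounds are uniform in $\varphi$ and $\nu$. □

*Proof of Proposition 2b).* We construct a prior on $\Phi_s$ under which $Y$ leaves an uncertainty of order $r_n$ about the conditional mean of $Z$. Throughout, $\nu=\nu^\circ$.

*Step 1: the prior.* Let $\theta_0,\dots,\theta_{2m-1}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put $\operatorname{cas}x=\cos x+\sin x$ and
$$g_j=\kappa m^{-s-1}\Big(1-\frac{|j-2m|}{m}\Big)_+\sum_{l=0}^{2m-1}\theta_l\operatorname{cas}(\pi jl/m).$$
Only the lags $m<j<3m$ occur. For these $j$, the vectors $\{\operatorname{cas}(\pi jl/m)\}_l$ are orthogonal with squared length $2m$. It follows that the $g_j$ are centred and uncorrelated, that $\sum_jEg_j^2\asymp m^{-2s}$, and that the linear map $\theta\mapsto(g_j)$ has squared norm $O(1/n)$.

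Let $\mathcal F_m(\lambda)=\sum_j(1-|j|/m)_+e^{-ij\lambda}$ be the Fejér kernel. It is non-negative, and $\sum_l\mathcal F_m(\lambda\pm\pi l/m)=2m$. Hence $\|g\|_\infty\le3\kappa m^{-s}$ for every $\theta$.

Let $\varphi_\theta$ be the identity except for the entry $g$ in position $(a,c)$ and its conjugate in position $(c,a)$. For small $\kappa$, every $\varphi_\theta$ belongs to $\Phi_s$. Draw $Y$ from $\mathbb P_{\varphi_\theta}$. The vector $\xi=\{X_a(1),\dots,X_a(3m)\}$ is standard normal for every $\theta$, so it is independent of $\theta$.

*Step 2: the conditional mean.* Put $G_\theta=H(h)H(\varphi_\theta)^*$. As $H(\varphi_\theta)=H(\varphi_\theta-I)$, inequality (7) gives $\|G_\theta\|_2\lesssim r_n$. By (12), the conditional mean of $Z$ is
$$T(h)Y+G_\theta Y+G_\theta\{T(\varphi_\theta)^{-1}-I\}Y.\tag{18}$$
The last term has expected length $O(m^{-s}r_n)$.

The only non-zero block of $G_\theta$ is the $(b,a)$ block. Its $(t,t')$ entry is $\sum_{\tau\le0}h^\circ_{t-\tau}g_{t'-\tau}$, which vanishes for $t'\ge3m$. Therefore $G_\theta Y=\Lambda\theta$, where the matrix $\Lambda$ depends only on $\xi$.

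Since the $g_j$ are uncorrelated, keeping only the terms with $-m<\tau\le0$ gives
$$E|\Lambda\theta|^2=E\|G_\theta\|_2^2=\sum_{t,t'=1}^n\sum_{\tau\le0}(h^\circ_{t-\tau})^2Eg_{t'-\tau}^2\ \ge\ \Big(\sum_jEg_j^2\Big)\sum_{j=1}^mj(h_j^\circ)^2 .$$
By (3), the last sum is $\kappa^2\sum_{2^l\le m}2^{l(1-2s)}\asymp w^2$. Thus
$$E|\Lambda\theta|^2\asymp r_n^2,\qquad E|\Lambda\theta|^4\le3E\|G_\theta\|_2^4\lesssim r_n^4 .\tag{19}$$
Because $E(|\Lambda\theta|^2\mid\xi)=\operatorname{var}(\theta_0)\|\Lambda\|_2^2$, we also have $E\|\Lambda\|_2^2\asymp r_n^2$ and $E\|\Lambda\|_2^4\lesssim r_n^4$.

*Step 3: the posterior variance.* Let $\hat\xi(\lambda)=\sum_t\xi_te^{-it\lambda}$, and let $\mathcal H$ be the event $\|\hat\xi\|_\infty^2\le n$. By (9), $\operatorname{pr}(\mathcal H^c)\lesssim m(m/n)^{q/2}\to0$.

Given $\xi$ and $\theta$, the rest of $Y$ is normal. If $T_{11}=I,T_{12},T_{22}$ are the corresponding blocks of $T(\varphi_\theta)$, its mean is $\mu=T_{21}\xi$ and its covariance matrix is $C=T_{22}-T_{21}T_{12}\ge I/M$.

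Differentiate with respect to $\theta$ in a unit direction, denoting derivatives by dots. Then $\sum\dot g_j^2\lesssim1/n$. The vector $\dot\mu$ is part of the cross-correlation sequence of $\dot g$ and $\xi$, so $|\dot\mu|^2\le\|\hat\xi\|_\infty^2\sum\dot g_j^2$. Also $\|\dot C\|_2^2\lesssim n\sum\dot g_j^2$. On $\mathcal H$, the conditional Fisher information in this direction is therefore
$$\dot\mu^*C^{-1}\dot\mu+\tfrac12\operatorname{tr}\{(C^{-1}\dot C)^2\}\lesssim1 .$$

We use the matrix van Trees inequality (van Trees, 1968; Gill & Levit, 1995). It applies to a regular model with information matrix $\mathcal I(\theta)$ and a smooth prior on a cube that vanishes at the boundary and has finite information matrix $\mathcal I_0$. It states that the Bayes mean squared error matrix of any estimator is at least $\{E\mathcal I(\theta)+\mathcal I_0\}^{-1}$. Here $\mathcal I_0=\pi^2I$. Applied conditionally on $\xi$, it gives
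$$E\{\operatorname{cov}(\theta\mid Y)\mid\xi\}\gtrsim I\quad\text{on }\mathcal H.$$

Let $\theta'$ be a draw from the posterior distribution, conditionally independent of $\theta$ given $Y$. Then $(\theta',Y)$ has the same law as $(\theta,Y)$. Put $\chi=|\Lambda(\theta-\theta')|$. By the last display and the Cauchy–Schwarz inequality,
$$E\chi^2\gtrsim E(\|\Lambda\|_2^2\,1_{\mathcal H})\ge E\|\Lambda\|_2^2-\{E\|\Lambda\|_2^4\operatorname{pr}(\mathcal H^c)\}^{1/2}\gtrsim r_n^2 .$$
By (19), $E\chi^4\lesssim r_n^4$. Hölder's inequality gives $E\chi\ge(E\chi^2)^{3/2}(E\chi^4)^{-1/2}\gtrsim r_n$. Since $r_n\to0$,
$$E\min(1,\chi)\ge E\chi-E\chi^2\gtrsim r_n .$$

*Step 4: conclusion.* Let $K$ be any kernel. Average (16) over the prior, once for $\theta$ and once for $\theta'$. The triangle inequality, (8) and (18) give
$$\begin{aligned}
2\sup_\varphi\mathrm{TV}(\mathbb P_{\varphi,\nu^\circ},\mathbb P_\varphi\otimes K)&\ge E\,\mathrm{TV}\{K_{\varphi_\theta}(\cdot\mid Y),K_{\varphi_{\theta'}}(\cdot\mid Y)\}\\
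&\gtrsim E\min(1,\chi)-O(m^{-s}r_n)\ \gtrsim\ r_n .\qquad\square
\end{aligned}$$

*Proof of Proposition 2c).* Let $d$ be the power of two with $n\le d<2n$, and put $\beta=\kappa d^{-s}$. Let $U_0,U_a,U_{\tilde a}$ and the components of $X_W$ other than $a,\tilde a$ be independent standard Gaussian white noises. If $|A|=1$, omit $\tilde a$. For $x\in\{a,\tilde a\}$ define
$$\varphi^{(0)}:\ X_x(t)=U_x(t)+\beta X_c(t-d),\qquad\qquad\varphi^{(1)}:\ X_x(t)=U_x(t)+\beta U_0(t).$$
Both spectral matrices are polynomials of degree at most $d$, within $O(\kappa d^{-s})$ of the identity. They belong to $\Phi_s$ for small $\kappa$. The partial spectral coherency of $a$ and $\tilde a$ is $0$ in the first model and $\beta^2/(1+\beta^2)$ in the second.

For $1\le t\le n$ we have $t-d\le0$. The variables $X_c(t-d)$ are therefore independent of the observed part of $X_c$, and $Y$ has the same law in both models.

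Let $\mathbb P_0,\mathbb P_1$ be the laws of $(Y,Z)$ at $\nu^\circ$, and consider
$$\Upsilon=n^{-1/2}\sum_{t=1}^nX_a(t)X_b(t).$$
This is a Gaussian quadratic form whose matrix has bounded Hilbert–Schmidt norm, so its variance is bounded under both laws. Its means are
$$E_0\Upsilon=n^{1/2}\beta h_d^\circ\asymp n^{1/2-2s},\qquad E_1\Upsilon=0 .$$
For $s<1/4$, Chebyshev's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to1$. For $s=1/4$, the Cauchy–Schwarz inequality gives
$$(E_0\Upsilon-E_1\Upsilon)^2\le2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\,(E_0\Upsilon^2+E_1\Upsilon^2),$$
so the distance stays away from zero.

Any kernel applied to $Y$ has the same output law in both models. Hence $\delta_n(\nu^\circ)\ge\mathrm{TV}(\mathbb P_0,\mathbb P_1)/2$. □

The last construction explains the threshold. Both $A$ and $B$ can respond, with strength $n^{-s}$, to the same unobserved stretch of $S$. This creates a correlation of order $n^{-2s}$ between them, while $n$ observations can detect correlations down to order $n^{-1/2}$.

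## 4 Selection from Subprocesses

### 4.1 Motivation

Fried & Didelez (2003) examine a pair $(a,\tilde a)$ using only the pair and its neighbours in the current graph. If that graph contains the true one, this is our setting with $A=\{a,\tilde a\}$ and $S$ its boundary.

Their collapsibility condition is also covered. Suppose that every connectivity component of $B$ has a complete boundary in a graph $G$, and let $S$ be the boundary of $B$. By (2), the missing edges involving $B$ restrict only $\nu$. Under these restrictions $\psi$ is block diagonal over the components of $B$. The matrix $h^*\psi^{-1}h=(\psi^{-1}h)^*\psi(\psi^{-1}h)$ is then supported on the complete boundaries, so the missing edges within $W$ restrict only $\varphi$.

This is the classical variation independence of collapsible models (Frydenberg, 1990). For fixed $\nu$, the model becomes a family of spectral matrices $\varphi$, to which Proposition 2a) applies.

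### 4.2 Comparison of Procedures

**PROPOSITION 3 (selection).** Let $X_V$ be Gaussian, $s>1/4$, $\nu\in\mathcal N_s$ and $\Phi\subseteq\Phi_s$. There is a constant $C=C(k,s,M)$ such that the following statements hold for large $n$.

a) For every procedure based on $(Y,Z)$ there is a randomised procedure based on $Y$ whose output law differs from it by at most $Cr_n$ in total variation, for all $\varphi\in\Phi$.

b) For any loss with values in $[0,1]$, discarding $Z$ increases the minimax risk over $\Phi$, and the Bayes risk for any prior on $\Phi$, by at most $Cr_n$.

c) For every test based on $(Y,Z)$ that has level $\alpha>0$ for a hypothesis about $\varphi$, there is a level-$\alpha$ test based on $Y$ whose power is smaller by at most $2Cr_n/\alpha$ at every alternative in $\Phi$.

*Proof.* Simulate $Z$ with the kernel of Proposition 2a), and apply the given procedure to the completed record. Total variation does not increase when the same procedure is applied to two laws. This proves a), and b) follows.

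For c), the test obtained in this way has level at most $\alpha+Cr_n$ and loses at most $Cr_n$ in power. Multiplying its rejection probability by $\alpha/(\alpha+Cr_n)$ restores the level and costs at most a further $Cr_n/\alpha$. □

The imitating procedure depends on $\nu$, but the optimal risks for $Y$ do not. A selection rule for the edges meeting $A$ that is minimax or Bayes for the subprocess is therefore within $Cr_n$ of optimal for the whole process, even against competitors who know $\nu$.

For $s<1/4$ this fails. If $|A|\ge2$ and $B,S$ are non-empty, give equal prior weight to the two models in Proposition 2c). Every rule based on $Y$ then misjudges the edge $(a,\tilde a)$ with probability $1/2$, while a rule based on $(Y,Z)$ has error probability tending to zero. This example compares two specified models and makes no claim about minimax rates for estimating a coherency.

## 5 Conclusion

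Separation in a partial correlation graph preserves coherencies whatever the smoothness of the spectrum. For Gaussian series of fixed dimension with uniformly regular spectra, it asymptotically preserves the information in a finite record, uniformly over a smoothness class, exactly when $s>1/4$. The same threshold decides whether the expected error of the likelihood factorisation stays bounded.

The rate $r_n$ is exact for the insufficiency. For the deficiency, where the retained record may itself be altered, we have proved only that $r_n$ is an upper bound, and the exact order for $s>1/4$ remains open. We have also taken the separation as given. Separations estimated from the same data, and dimensions growing with $n$, would need further arguments.
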